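# The Optimal Number of Reference Points in a Hopfield Memory for Biased Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—**The Hopfield memory with multiple reference points of López-Rodríguez, Mérida-Casermeiro and Ortiz-de-Lazcano-Lobato is studied for random patterns whose components are independent with a fixed mean $\mu\in(0,1)$. The bipolar reference points may be chosen after seeing the patterns. For $N$ neurons and $N^{\varepsilon}\le K\le N^{1-\varepsilon}$ patterns, $(1+o(1))\log_\beta K$ reference points are proved necessary and sufficient for a vanishing error rate. The base $\beta=\beta(\mu)$ is explicit and lies between 2.08 and 4, so capacity grows exponentially with the number of reference points in this range. If also $K\le N^{1/2-\varepsilon}$, the same number makes every pattern an attracting fixed point. The optimal configurations change shape at $\mu=1/\sqrt3$. It is also shown that the capacity formula originally given for unbiased patterns and random reference points does not hold.

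***Keywords*—**Associative memory, Biased patterns, Network capacity, Reference points.

## I. Introduction

Hopfield's network [1] with Hebb's rule stores on the order of $N/\log N$ unbiased random patterns as fixed points [2]. For components of mean $\mu\ne0$, it retrieves only a bounded number [3].

The known remedies change the learning rule. Subtracting $\mu$ from the patterns restores a large capacity [3], [4], and freely chosen weights give a capacity linear in $N$ [5]. Recent work on biased patterns treats iterative learning [6] and higher-order interactions [7].

López-Rodríguez, Mérida-Casermeiro and Ortiz-de-Lazcano-Lobato [8] proposed another extension, taken up again in [9]. Each pattern is shifted by $Q$ bipolar reference points, and the weights record which shifted components are equal. They claimed that, for unbiased patterns and random reference points, capacity grows quadratically in $Q$. They left open the optimum configuration of reference points for patterns with a given distribution. We know of no earlier solution to that problem.

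The main contribution of this paper is its solution, to leading order in the exponent, for biased patterns. The learning rule is exactly that of [8]. With $h_2$ the binary entropy in bits, put

$$\lambda=\frac{1-\mu^2}{1+3\mu^2},\quad \rho=\min\Big\{\lambda,\sqrt{\lambda/3}\Big\},\quad \psi(y)=h_2\Big(\frac{1-\sqrt y}{2}\Big),\quad \beta=4^{\psi(\rho)}.\tag{1}$$

For $Q$ of order $\log N$ and vanishing error rate, the optimal capacity is

$$\min\{\beta^Q,N\}\cdot N^{o(1)}.$$

The base is about 2.084 as $\mu\to0$, about 2.805 at $\mu=1/\sqrt3$, and tends to 4 as $\mu\to1$. Thus fewer than $\log_2N$ reference points, adapted to the patterns, store $N^{1-\varepsilon}$ patterns. No network with pairwise weights has a better exponent than 1. The construction gives exact fixed points up to $N^{1/2-\varepsilon}$ patterns. Beyond that, it gives only a vanishing error rate, which is the criterion of [8].

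The formula has a simple explanation. Each neuron sees $Q$ bits of the reference points, and these must encode its total activity, which takes about $\sqrt K$ values. The bits seen by different neurons must also be correlated, or a large constant field appears. This correlation leaves $\psi(\rho)$ bits of information per reference point, so $2^{\psi(\rho)Q}\approx\sqrt K$.

Sec. II describes the model. Sec. III proves the lower bound on $Q$ and shows that the formula of [8] fails. Sec. IV constructs the reference points, Sec. V derives the capacity, and Sec. VI lists open questions. The lemmas are proved in the Appendix.

## II. The Model

### A. The Network

A *configuration* is a list $O^1,\dots,O^Q\in\{-1,1\}^N$, with repetitions allowed. For a state $V\in\{-1,1\}^N$, each vector $V-O^q$ is augmented with three fixed components $-2,0,2$. With $f(x,y)=2\delta_{x,y}-1$, let

$$F_{ij}(V)=\frac1Q\sum_{q}f\big((V-O^q)_i,(V-O^q)_j\big).$$

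Patterns $X^1,\dots,X^K$ define the weights and the energy

$$w_{ij}=\sum_kF_{ij}(X^k),\qquad E(V)=-\frac12\sum_{i,j=1}^{N+3}w_{ij}F_{ij}(V).$$

Up to positive factors, these are (9)–(11) of [8].

**Definitions.** The *type* of neuron $i$ is $t_i=(O^1_i,\dots,O^Q_i)$, and $m_i$ is the mean of its entries. The *overlap* of two neurons is $c_{ij}=\langle t_i,t_j\rangle/Q$. Put

$$a_{ij}=\frac{1+3c_{ij}}4,\qquad b_{ij}=\frac{1-c_{ij}}4,\qquad e_{ij}=\frac{m_i-m_j}4.$$

Checking the case $Q=1$ and averaging gives, for $i,j\le N$,

$$F_{ij}(V)=a_{ij}V_iV_j+e_{ij}(V_i-V_j)-b_{ij}.\tag{2}$$

Hence flipping neuron $i$ raises the energy by $2V_ih_i(V)$, where

$$h_i(V)=\sum_{j\le N,\ j\ne i}w_{ij}(a_{ij}V_j+e_{ij})+\tau_i.\tag{3}$$

The term $\tau_i$ comes from the fixed components and satisfies $|\tau_i|\le3K$. Note also that $|w_{ij}a_{ij}|\le K$.

### B. The Associative Memory

The components $X_i^k\in\{-1,1\}$ are independent with fixed mean $\mu\in(0,1)$. The *history* of neuron $i$ is $X_i=(X_i^k)_{k\le K}$, and $x_i$ is its mean. We write $Y_i^k=X_i^k-\mu$ and $s_i=\sum_kY_i^k$, and regard $Y$ as an $N\times K$ matrix.

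A pair $(i,k)$ is an *error* if flipping neuron $i$ in state $X^k$ fails to raise the energy, that is, if $X_i^kh_i(X^k)\le0$. The *error rate* is the fraction of pairs that are errors.

"With high probability" means with probability tending to 1 as $N\to\infty$. Constants may depend on $\mu$ and $\varepsilon$, and $\tilde O$ hides powers of $\log N$. The symbol $\operatorname{av}$ denotes the average over all free indices.

## III. How Many Reference Points Are Necessary

The first lemma is a high-probability form of Mrs. Gerber's lemma of Wyner and Ziv [10].

**Lemma 1.** Fix $\rho'\in(0,1)$ and $H>\psi(\rho')$. Let $t,t'$ be independent samples from a law on $\{-1,1\}^Q$ that gives each point mass at most $2^{-HQ}$. Then $\mathbb P(|\langle t,t'\rangle|>\rho'Q)=O(1/Q)$.

The next two lemmas also hold for $\mu=0$.

**Lemma 2.** Let $K\to\infty$ with $K=O(N)$. With high probability:

1) The operator norm of $Y$ is $O(\sqrt N)$.
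2) Each value is taken by $O(N/\sqrt K)$ of the numbers $s_i$.
3) For each $i'$ with $x_{i'}\ge0$, only $O(N/\sqrt K)$ neurons $i$ have fewer than $(1-\mu)K/8$ indices $k$ with $X_i^k<X_{i'}^k$.

Put $u_{ij}=\mu a_{ij}+e_{ij}$, $\bar w_{ij}=\mu^2a_{ij}-b_{ij}$ and $\Theta_i=\frac1N\sum_j\bar w_{ij}u_{ij}$.

**Lemma 3.** On the event of Lemma 2, every configuration satisfies

$$h_i(X^k)=\theta_i^k+s_ig_i^k+r_i^k,$$

where $\theta_i^k$ and $g_i^k$ depend on $i$ only through $t_i$, and

$$\operatorname{av}(r_i^k)^2=O(N^2),\qquad \operatorname{av}\Big(g_i^k-\sum_ju_{ij}^2\Big)^2=O(N^2/K),$$

$$\operatorname{av}\Big(\frac{h_i(X^k)}{KN}-\Theta_i\Big)^2=O(1/K).\tag{4}$$

Define

$$G(c)=3c^2+(1-3\lambda)c-\lambda,\qquad G_+(c)=3c^2+\max\{1-3\lambda,0\}\,c-\lambda.$$

The function $G_+$ is increasing on $[0,1]$ and vanishes at $\rho$. Since $e_{ij}$ is antisymmetric,

$$\operatorname{av}\Theta_i=\frac{\mu(1+3\mu^2)}{16}\operatorname{av}G(c_{ij}).\tag{5}$$

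**Theorem 1.** For each $\varepsilon>0$ there are $p_0,C_0>0$ with the following property. Let $N,Q\to\infty$ and $K\ge\min\{\beta^{(1+\varepsilon)Q},C_0N\}$. With high probability, every configuration of at most $Q$ reference points has error rate at least $p_0$.

*Proof.* For $K\ge C_0N$ we use Cover's counting argument [11]. Fix $i$ and condition on the other histories. Open half-spaces in the other $N-1$ components label the patterns in at most $(eK/N)^N$ ways. By Hoeffding's inequality [12], a fixed labeling differs from $X_i$ in fewer than $(1-\mu)K/4$ places with probability at most $e^{-(1-\mu)^2K/8}$. For large $C_0$, a union bound gives error rate at least $(1-\mu)/4$.

Now let $\beta^{(1+\varepsilon)Q}\le K\le C_0N$, and assume the event of Lemma 2. Suppose a configuration has error rate at most a small constant $\eta$. Call $(i,k)$ *exceptional* if it is an error or if one of the following holds:

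$$|r_i^k|>\frac N\eta,\qquad g_i^k<\sum_ju_{ij}^2-\frac{\eta N}2,\qquad \Big|\frac{h_i(X^k)}{KN}-\Theta_i\Big|>\eta.$$

By Lemma 3, the fraction of exceptional pairs is $O(\eta)$.

Call neuron $i$ *good* if it lies in at most $(1-\mu)K/20$ exceptional pairs, $0\le x_i\le(1+\mu)/2$, and $\sum_ju_{ij}^2\ge\eta N$. The first condition fails for $O(\eta N)$ neurons. The second fails for $o(N)$, since $\sum_i s_i^2=O(NK)$. Let $Z$ be the set where the third fails. The overlap matrix is positive semidefinite, so $\sum_{i,j\in Z}u_{ij}\ge\mu|Z|^2/4$. By Cauchy–Schwarz, $\mu^2|Z|^2/16\le\eta N|Z|$. Hence all but $O(\eta N)$ neurons are good.

The field of a good neuron takes both signs on non-exceptional pairs, so $|\Theta_i|\le\eta$. By (5),

$$\operatorname{av}G(c_{ij})=O(\eta).\tag{6}$$

Among the good neurons of a given type, let $i'$ minimize $s_{i'}$. By part 3 of Lemma 2, all but $O(N/\sqrt K)$ of the others have an index $k$, non-exceptional for both neurons, with $X_i^k=-1$ and $X_{i'}^k=1$. For such a neuron $i$,

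$$0>h_i(X^k)-h_{i'}(X^k)\ge(s_i-s_{i'})\frac{\eta N}2-\frac{2N}\eta,$$

so $s_i-s_{i'}<4/\eta^2$. By part 2, the law $\nu$ of the type of a random good neuron satisfies

$$\max_t\nu(t)=O(\eta^{-2}K^{-1/2}).\tag{7}$$

In particular, the length of the types tends to infinity. Since $\sqrt K\ge2^{(1+\varepsilon)\psi(\rho)Q}$, Lemma 1 applies with $H=(1+\varepsilon/2)\psi(\rho)$ and some $\rho'<\rho$ independent of $\eta$. Thus $|c_{ij}|\le\rho'$ outside a fraction $O(\eta)$ of the pairs. As $\operatorname{av}c_{ij}\ge0$,

$$\operatorname{av}G(c_{ij})\le G_+(\rho')+O(\eta).$$

Since $G_+(\rho')<0$, this contradicts (6) for small $\eta$. ∎

**Remark.** Consider the setting of [8]: $\mu=0$, a fixed number $Q$ of uniformly random reference points, and $K=\lfloor\alpha N\rfloor$ with $\alpha>0$. The law of large numbers gives $\Theta_i=-m_i(1+1/Q)/16+o(1)$. By (4), almost every neuron with $m_i\ne0$ errs on about half of the patterns. Since $\mathbb P(m_i\ne0)\ge1/2$, the error rate is at least $1/4-o(1)$. Theorem 2 and Corollary 2 of [8] therefore fail. Their derivation applies the central limit theorem to strongly dependent summands.

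## IV. How to Choose the Reference Points

From here on, $N^\varepsilon\le K\le N^{1-\varepsilon}$. Choose an even integer $n$ and a prime $P$ with

$$n=(1+\varepsilon/2)\log_\beta K+O(1),\qquad n^2\sqrt K\le P\le2n^2\sqrt K.$$

Then $n$ has order $\log N$. Call $m>0$ *admissible* if $mn/2$ is a sum of $n/2$ signs and $|m^2-\rho|\le\eta_0$, where $\eta_0>0$ is a sufficiently small constant.

A sign vector is *balanced* if its entries sum to zero. All types will be balanced, so that $e_{ij}=0$. Each type has two parts. The first carries an integer $d$, which the network reads through the second moment of the overlaps.

**Lemma 4.** There is a length $n_1=n+O(\sqrt n)$ with the following property. For each admissible $m$ there are numbers $\Gamma=O(n)$ and $\kappa>0$, and laws $\pi_d$ on balanced vectors of length $n_1$, indexed by the integers $|d|\le P$, such that

$$\mathbb E_{t'\sim\pi_{d'}}\langle t,t'\rangle=nm^2,\qquad \mathbb E_{t'\sim\pi_{d'}}\langle t,t'\rangle^2=n^2m^4+\Gamma+\kappa dd'$$

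for every $t$ in the support of $\pi_d$. Moreover, $n^{3/2}P^2/4\le1/\kappa=O(n^2P^2)$.

The constant field must be cancelled to relative accuracy $o(1/K)$, although overlaps are multiples of $1/Q$. The second part achieves this with $o(n)$ coordinates.

**Lemma 5.** There are $n_2=O(n^{0.9})$ and $\Gamma_0=O(n^{1.8})$ with the following property. For each $\gamma\in[\Gamma_0,\Gamma_0+n^{1.1}]$ there is a law on balanced vectors of length $n_2$, invariant under negation, such that

$$\mathbb E_{t'}\langle t,t'\rangle^2=\gamma+O(8^{-n})$$

for every $t$ in its support.

Put $Q=n_1+n_2$, so that $Q\le(1+\varepsilon)\log_\beta K$ for large $N$. Let $\Omega$ be the set of balanced vectors of length $Q$.

Fix a possibly empty set $\mathcal H$ of at most $N/n^3$ *helper* neurons, and call the others *main*. Put $\hat x_j=x_j$ for main neurons and $\hat x_j=\mu$ for helpers. With high probability,

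$$|x_j-\mu|\le\omega:=2\sqrt{(\ln N)/K}\quad\text{for all }j.$$

**Lemma 6.** Suppose $|\hat x_j-\mu|\le\omega$ for all $j$, and let helper types be uniform on $\Omega$. There are laws on $\Omega$ for the main types, depending only on $(\hat x_j)$, with the following property. If types are drawn independently, then for every main $i$ and every possible value of $t_i$ we have $\mathbb E_{t_j}c_{ij}\ge0$ for $j\ne i$, and

$$\sum_{j\ne i}\hat x_j\,\mathbb E_{t_j}\big[x_i\hat x_ja_{ij}^2-a_{ij}b_{ij}\big]=o(N/K)\tag{8}$$

uniformly.

## V. Capacity of the Network

Condition on the main means $x_j$, and draw the types as in Lemma 6. The histories are independent of each other and of the types. Each main history is a uniformly random arrangement of its entries.

For a main neuron $i$, let $\mathbb E_i$ denote expectation given also $X_i$ and $t_i$. By (2) and (3),

$$h_i(X^k)=\sum_{j\ne i}\big(a_{ij}^2\langle X_i,X_j\rangle-Ka_{ij}b_{ij}\big)X_j^k+\tau_i.\tag{9}$$

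For main $j\ne i$,

$$\mathbb E_i\big[\langle X_i,X_j\rangle X_j^k\big]=Kx_ix_j^2+\frac K{K-1}(1-x_j^2)(X_i^k-x_i).$$

For a helper, this expectation is $Kx_i\mu^2+O(1)$. By (8), the terms of order $K$ contribute $o(N)$ in total. Since $\mathbb E_ia_{ij}^2\ge(\mathbb E_ia_{ij})^2\ge1/16$,

$$X_i^k\,\mathbb E_ih_i(X^k)\ge(c_*-o(1))N,\qquad c_*=\frac{(1-\mu)(1-\mu^2)}{16}.\tag{10}$$

**Theorem 2.** Let $N^\varepsilon\le K\le N^{1/2-\varepsilon}$. There is a random configuration of at most $(1+\varepsilon)\log_\beta K$ reference points, depending on the patterns only through $x_1,\dots,x_N$, that has no errors with high probability. Moreover, from any state within Hamming distance $c_*N/(8K)$ of a pattern, every maximal sequence of energy-lowering flips ends at that pattern.

*Proof.* Use no helpers. Given $X_i$ and $t_i$, the summands in (9) are independent and bounded by $K$. With high probability, all $NK$ fields are therefore within $\tilde O(K\sqrt N)=o(N)$ of their conditional means.

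Changing one neuron changes each field by at most $2K$. By (10), all fields have the signs of $X^k$ throughout the stated ball. There, a flip lowers the energy exactly when it corrects a wrong neuron. ∎

For larger $K$, the fluctuation of order $K\sqrt N$ must be cancelled. The helpers do this through the next lemma. Its proof adds one constraint at a time, as in work on the binary perceptron [13].

**Lemma 7.** Let $M\le N$ with $M=N^{1-o(1)}$. Let $v^1,\dots,v^K\in\{0,\pm1\}^M$ have fixed supports of size at least a constant times $M$, with independent uniform signs on them. Let $z_1,\dots,z_K=\tilde O(\sqrt M)$ be fixed. With probability $1-\tilde O(N^{-\varepsilon/8})$, some $\sigma\in\{-1,1\}^M$ satisfies:

1) $|\langle\sigma,v^k\rangle-z_k|\le4$ for all but $2KN^{-\varepsilon/8}$ indices $k$.
2) $\sum_k(\langle\sigma,v^k\rangle-z_k)=\tilde O(\sqrt M)$.

**Theorem 3.** Let $N^\varepsilon\le K\le N^{1-\varepsilon}$. With high probability, some configuration of at most $(1+\varepsilon)\log_\beta K$ reference points has error rate $o(1)$.

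*Proof.* Take $|\mathcal H|=\lfloor N/n^3\rfloor$. The estimates below hold with high probability.

*Step 1: initial types.* Let $\mathcal F$ be the space of polynomials of degree at most 2 on $\Omega$, of dimension $D\le Q^2$. Choose $\xi_1,\dots,\xi_D\in\Omega$ to maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the Lagrange basis $\ell_1,\dots,\ell_D$ at these points satisfies $|\ell_\alpha|\le1$. Also $\sum_\alpha\ell_\alpha=1$.

Let $\mathcal K$ be the reproducing kernel of $\mathcal F$ for the uniform law. Permutations act transitively on $\Omega$, so $|\mathcal K|\le D$. Draw the helper types from the law with an atom $D^{-2}$ at each $\xi_\alpha$, plus the nonnegative density $1-D^{-2}\sum_\alpha\mathcal K(\xi_\alpha,\cdot)$. This law agrees with the uniform one on $\mathcal F$, so (8) and (10) still hold.

For main $i$, write (9) as $h_i(X^k)=A_i^k+U_i^k+O(K)$, where

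$$A_i^k=\sum_jf_i(t_j)X_j^k,\qquad U_i^k=\sum_{j\ne i}a_{ij}^2\langle X_i,Y_j\rangle X_j^k,$$

and $f_i\in\mathcal F$ is given by $f_i(t_j)=K(\mu x_ia_{ij}^2-a_{ij}b_{ij})$.

The summands of $U_i^k$ are conditionally independent. They have sub-Gaussian norm $O(K\omega)$, by Hoeffding's bounds for sampling with and without replacement [12]. Hence

$$U_i^k=\mathbb E_iU_i^k+\tilde O(\sqrt{NK}).\tag{11}$$

Put

$$q_\alpha=\frac{\sum_j\hat x_j\,\mathbb E\ell_\alpha(t_j)}{\sum_j\hat x_j},\qquad \bar A_i=\Big(\sum_j\hat x_j\Big)\sum_\alpha q_\alpha f_i(\xi_\alpha).$$

Then $\mathbb E_iA_i^k=\bar A_i+O(K)$, and (8) gives $\bar A_i=O(KN\omega)$.

We will change only helper types so that, for all but $o(K)$ indices $k$,

$$\sum_j(\ell_\alpha(t_j)-q_\alpha)X_j^k=O(1)\qquad(\alpha=2,\dots,D).\tag{12}$$

The same sum for $\alpha=1$ is then $O(D)$. Since $\sum_j(X_j^k-\hat x_j)=\tilde O(\sqrt N)$, these indices satisfy

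$$A_i^k=\bar A_i\,\frac{\sum_jX_j^k}{\sum_j\hat x_j}+O(KD)=\bar A_i+\tilde O(\sqrt{NK}).\tag{13}$$

*Step 2: correcting the means.* By Hoeffding's inequality, $\sum_j(\ell_\alpha(t_j)-q_\alpha)\hat x_j=\tilde O(\sqrt N)$. Moving a helper between types $\xi_1$ and $\xi_\alpha$ changes this sum by $\pm\mu$ and affects no other index $\alpha'\ge2$. So $\tilde O(\sqrt N)$ moves make all the sums with $\alpha\ge2$ equal to $O(1)$.

These moves use only the types and $(\hat x_j)$. Each $\xi_\alpha$ remains the type of at least $|\mathcal H|/(2D^2)$ helpers. As $\langle X_i,Y_j\rangle=\tilde O(\sqrt K)$ for main $i$ and helper $j$, each $U_i^k$ changes by $\tilde O(\sqrt{NK})$.

*Step 3: exchanging types.* For each $\alpha\ge2$, form $M=\lfloor|\mathcal H|/(2D^3)\rfloor$ pairs $(j,j')$ of helpers with types $(\xi_\alpha,\xi_1)$, all pairs being disjoint. Let $\sigma\in\{-1,1\}^M$ indicate which pairs keep their types ($+1$) and which exchange them ($-1$).

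The left side of (12) becomes $\langle\sigma,v^k\rangle-z_k$. Here $v^k$ has entries $(X_j^k-X_{j'}^k)/2$, and

$$z_k=\sum_j(q_\alpha-\bar\ell_j)X_j^k,$$

where $\bar\ell_j=1/2$ on these pairs and $\bar\ell_j=\ell_\alpha(t_j)$ elsewhere. Exchanges made for other values of $\alpha$ do not affect this expression.

Step 2 gives $\sum_j(q_\alpha-\bar\ell_j)\hat x_j=O(1)$. By Hoeffding's inequality,

$$z_k=\tilde O(\sqrt N),\qquad \sum_kz_k=O(K)+\sum_{j\in\mathcal H}(q_\alpha-\bar\ell_j)s_j=\tilde O(\sqrt{NK}).$$

Condition on everything except the signs of the nonzero entries of the $v^k$. This determines the $z_k$ and the supports, which have size of order $M$. The signs remain independent and uniform. Applying Lemma 7 for each $\alpha$ gives (12), together with $\sum_k\langle\sigma,v^k\rangle=\tilde O(\sqrt{NK})$.

*Step 4: effect of the exchanges on $U$.* Expand

$$\langle X_i,Y_j\rangle X_j^k=\langle Y_i,Y_j\rangle X_j^k+\mu s_jY_j^k+\mu^2s_j,$$

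multiply by $a_{ij}^2$, and sum over $j\in\mathcal H$.

Whatever the types, the first sum has mean square $O(N|\mathcal H|)$ over $i$, by (14) in the Appendix. The second has mean square over $k$ at most

$$\frac{\|Y\|^2}K\sum_{j\in\mathcal H}s_j^2=O(N|\mathcal H|\log N).$$

Both bounds are $o(N^2)$. For each $\alpha$, the exchanges alter the third sum by at most $|\sum_k\langle\mathbf 1-\sigma,v^k\rangle|=\tilde O(\sqrt{NK})$.

Thus $U_i^k$ changes by $o(N)$ for all but $o(NK)$ pairs. By (10), (11) and (13), the main neurons have $o(NK)$ errors. The helpers account for only $o(NK)$ further pairs. ∎

Two consequences follow. Let $K^*(N,Q,p_e)$ be the largest $K$ for which, with probability at least $1/2$, some configuration of at most $Q$ reference points has error rate at most $p_e$.

**Corollary 1.** Fix $\vartheta,\varepsilon>0$ and let $Q=\lfloor\vartheta\log_\beta N\rfloor$. For each sufficiently small fixed $p_e>0$ and all large $N$,

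$$N^{\min\{\vartheta,1\}-\varepsilon}\le K^*(N,Q,p_e)\le N^{\min\{\vartheta,1\}+\varepsilon}.$$

This follows from Theorems 1 and 3, applied with a smaller $\varepsilon$.

**Corollary 2.** Let $N^\varepsilon\le K\le N^{1-\varepsilon}$ and $Q=(1+o(1))\log_\beta K$. With high probability, every configuration of $Q$ reference points with error rate $o(1)$ has the following shape.

1) If $\mu>1/\sqrt3$, almost all overlaps equal $\rho+o(1)$.
2) If $\mu<1/\sqrt3$, asymptotically half of the overlaps equal $\rho+o(1)$, and half equal $-\rho+o(1)$.

Indeed, (6) and (7) hold for every small $\eta$. So $\operatorname{av}G(c_{ij})\to0$, and Lemma 1 gives $|c_{ij}|\le\rho+o(1)$ for almost all pairs. In the first case, $G$ is negative on $[-\rho,\rho)$. In the second, $G(c)=3(c^2-\rho^2)-(3\lambda-1)c$ with $3\lambda>1$. Since $\operatorname{av}c_{ij}\ge0$, this forces $\operatorname{av}c_{ij}^2\to\rho^2$ and $\operatorname{av}c_{ij}\to0$.

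## VI. Conclusions and Future Work

For biased patterns, optimally chosen reference points increase the capacity of the rule of [8] exponentially, with the base $\beta$ of (1), until it reaches $N^{1-o(1)}$. At vanishing error rate, no configuration has a larger base.

Three questions remain open:

1) Determine whether the same base governs error-free storage between $\sqrt N$ and $N$ patterns. Theorem 3 does not provide fixed points there.
2) Find the configurations of Theorem 3 efficiently. Lemma 7 proves only their existence.
3) Determine the base for a fixed positive error rate.

## Appendix

Notation introduced within a proof is local to it.

**Proof of Lemma 1.**

Let $\nu$ be the law, let $\xi_q=\mathbb E[t_q\mid t_1,\dots,t_{q-1}]$, and define $\xi_q'$ likewise. Both

$$-\log_2\nu(t)-\sum_q\psi(\xi_q^2)\qquad\text{and}\qquad\langle t,t'\rangle-\sum_q\xi_q\xi_q'$$

are sums of martingale differences with bounded variances.

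Choose $\rho''<\rho'$ with $\psi(\rho'')<H$. By Chebyshev's inequality, $\frac1Q\sum_q\psi(\xi_q^2)>\psi(\rho'')$ except with probability $O(1/Q)$. The series

$$\psi(y)=1-\frac1{\ln2}\sum_{r\ge1}\frac{y^r}{2r(2r-1)}$$

shows that $\psi$ is concave and decreasing. Hence $\sum_q\xi_q^2<\rho''Q$, and the same holds for $\xi'$. Cauchy–Schwarz and Chebyshev's inequality for the second martingale finish the proof.

**Proof of Lemma 2.**

Part 1 is the standard bound $\|Y\|=O(\sqrt N+\sqrt K)$ for independent, centered, bounded entries [14, Thm. 4.4.5].

Each $s_i$ takes a given value with probability $O(K^{-1/2})$. Given $X_{i'}$ with $x_{i'}\ge0$, the event in part 3 has probability exponentially small in $K$, independently for each $i\ne i'$. Since $N/\sqrt K$ is at least of order $\sqrt N$, Chernoff's bound and a union bound give parts 2 and 3.

**Proof of Lemma 3.**

By (2),

$$w_{ij}=K\bar w_{ij}+u_{ij}s_i+u_{ji}s_j+a_{ij}\langle Y_i,Y_j\rangle.$$

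Put $y_{ij}^k=a_{ij}X_j^k+e_{ij}=u_{ij}+a_{ij}Y_j^k$. Adding and subtracting the term $j=i$ in (3) gives the decomposition, with

$$\theta_i^k=\sum_j(K\bar w_{ij}+u_{ji}s_j)y_{ij}^k,\qquad g_i^k=\sum_ju_{ij}y_{ij}^k,$$

$$r_i^k=\sum_ja_{ij}\langle Y_i,Y_j\rangle y_{ij}^k-KX_i^k+\tau_i.$$

For any matrix $B$, the entrywise product $c\circ B$ is the average of $\operatorname{diag}(O^q)B\operatorname{diag}(O^q)$. Also $e\circ B=(\operatorname{diag}(m_i)B-B\operatorname{diag}(m_i))/4$. Therefore

$$\|a\circ B\|\le\|B\|,\qquad\|e\circ B\|\le\|B\|.\tag{14}$$

Since $\|YY^T\|=O(N)$, we obtain $\sum_i(r_i^k)^2=O(N^3)$ for each $k$.

For bounded numbers $v_j$, we have $\frac1K\sum_k(\sum_jv_jY_j^k)^2=O(N^2/K)$. Taking $v_j=u_{ij}a_{ij}$ gives the estimate for $g$. Taking $v_j=\bar w_{ij}a_{ij}$, and using $\sum_js_j^2=O(NK)$ and $g_i^k=O(N)$, gives (4).

**Proof of Lemma 4.**

The proof uses random linear hashing [15] and a correction of approximate moments to exact ones, in the spirit of [16].

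Let $T\subset\{-1,1\}^n$ consist of the vectors whose two halves have sums $mn/2$ and $-mn/2$. Then $|T|=2^{(\psi(m^2)+o(1))n}\ge P^{1+\delta}$ with $\delta=\varepsilon/4$, provided $\eta_0$ is small.

Let $\bar y$ be the mean of $T$, and let $W$ be the space of vectors with zero sum on each half. The covariance of the uniform law on $T$ is $\varsigma$ times the projection onto $W$, where $\varsigma=n(1-m^2)/(n-2)$.

*1) Hashing.* Choose $g\in W$ by drawing all but one entry of each half uniformly from $\{0,\dots,P-1\}$. Then $\|g\|_1\le2nP$. For distinct $y,y'\in T$, the residue of $\langle g,y-y'\rangle$ modulo $P$ is uniform.

Let $\phi(y)$ list an orthonormal basis of the polynomials of degree at most 2 on $T$. Its length is $D\le n^2$, and $\|\phi(y)\|^2=D$ by transitivity. For a residue $r$, put

$$M_r=\frac P{|T|}\sum_{y:\ \langle g,y\rangle\equiv r}\phi(y)\phi(y)^T.$$

Expanding the square gives

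$$\mathbb E_g\,\frac1P\sum_r\|M_r-I\|_F^2\le\frac{PD^2}{|T|}.$$

Call $r$ *regular* if $\|M_r-I\|$ and $\|M_{-r}-I\|$ are at most $n^{-2}$. By Markov's inequality, we can fix $g$ so that the fraction of irregular residues is at most $P^{-\delta/2}$.

Let $r$ be regular, and let $p$ be a polynomial of degree at most 2 with mean 1 and $1/2\le p\le3/2$. Applying $M_r^{-1}$ to its coefficients changes its values by $O(1/n)$, so the resulting polynomial $\tilde p$ is positive. The masses $P\tilde p(y)/|T|$ define a law on $\{y:\langle g,y\rangle\equiv r\}$ with exactly the same moments up to degree 2 as the density $p$.

*2) Avoiding irregular residues.* Let $J=\lceil4/\delta\rceil+2$, and draw $\gamma_1,\dots,\gamma_J$ uniformly from $\{0,\dots,P-1\}$. Call $v\in\{-1,1\}^J$ *bad for $d$* if $d-\sum_l\gamma_lv_l$ is irregular.

Any $J-2$ vectors that are linearly independent modulo $P$ are all bad for $d$ with probability at most $P^{-2}$. By a union bound, we can fix the $\gamma_l$ so that, for every $d$, the bad vectors span at most $J-3$ dimensions. There are then at most $2^{J-3}$ of them.

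More than half of all sign vectors $v$ therefore have neither $v$ nor $-v$ bad, and these span $\mathbb R^J$. As $J$ is constant, their convex hull contains a fixed neighborhood of the origin.

*3) The law $\pi_d$.* Let $A=\lceil\sqrt n\rceil$. Extend the list $(\gamma_l)$ by $8A$ copies of $PA/2$ and $8A$ copies of $P/2$. Define

$$\frac1\kappa=\frac{\|g\|_2^2}4+\frac18\sum_l\gamma_l^2.$$

This satisfies the stated bounds.

Using part 2, draw $(v_1,\dots,v_J)$, never bad for $d$, with means $\kappa d\gamma_l/8=O(n^{-3/2})$. Put $r=d-\sum_{l\le J}\gamma_lv_l$, and draw an independent uniform sign $s$. Using part 1, draw $y$ with $\langle g,y\rangle\equiv sr$ and with the moments of the density

$$1+\frac{s\kappa d\langle g,y\rangle}{4\varsigma}=1+O(n^{-1/2}).$$

Averaged over $s$, the vector $y$ has the first two moments of the uniform law on $T$, and $\mathbb E[sy]=\kappa dg/4$.

Write $r-s\langle g,y\rangle=P\chi$, where $\chi$ is an integer with $|\chi|\le3n$. Let $\chi_1$ be an unbiased random rounding of $A\chi/(A^2+1)$ to an adjacent integer, and let $\chi_0=\chi-A\chi_1$. Both are at most $4A$ in absolute value, and $\mathbb E\chi_1=A\,\mathbb E\chi_0$. Draw the two remaining groups of $8A$ signs $v_l$ uniformly with sums $2\chi_1$ and $2\chi_0$. Then

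$$s\langle g,y\rangle+\sum_l\gamma_lv_l=d.\tag{15}$$

For $l>J$, the means $\mathbb Ev_l$ are proportional to $\gamma_l$. Taking expectations in (15) shows that $\mathbb Ev_l=\kappa d\gamma_l/8$ for these indices too.

With independent uniform signs $z_l$, let $\pi_d$ be the law of the balanced vector

$$t=\big(y,\ s,-s,\ (z_l,-z_l,z_lv_l,-z_lv_l)_l\big).$$

*4) The moments.* We have

$$\langle t,t'\rangle=nm^2+\langle y-\bar y,y'-\bar y\rangle+2ss'+2\sum_lz_lz_l'(1+v_lv_l').$$

For fixed $t$ and $t'\sim\pi_{d'}$, the mean is $nm^2$ and the variance is

$$\varsigma n(1-m^2)+4+8(J+16A)+\kappa d'\Big(s\langle g,y\rangle+\sum_l\gamma_lv_l\Big).$$

By (15), this has the required form.

**Proof of Lemma 5.**

Giving a vector an even *weight* $w$ means writing $w/2$ copies of it and $w/2$ copies of its negative. The result is balanced, and inner products are multiplied by $w$.

We concatenate weighted pieces, each multiplied by its own independent uniform sign. The law is then invariant under negation, and the contributions of the pieces to $\mathbb E_{t'}\langle t,t'\rangle^2$ add. A piece $(1,v)$ of weight $w$, with $v=\pm1$, contributes $2w^2(1+v\,\mathbb Ev')$.

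*1) Coarse part.* Let $w=2\lceil n^{0.2}\rceil$ and $L=2\lceil n^{0.7}\rceil$. Take $L$ such pieces whose signs $v$ are uniform subject to having sum $2r$, where $0\le r\le L/2$. They contribute $2w^2L+8w^2r^2/L$. By Lagrange's four-square theorem, four such groups realize every term of an arithmetic progression with step $O(n^{-0.3})$ and span at least $16n^{1.1}$.

It remains to realize an $O(8^{-n})$-dense subset of an interval longer than this step.

*2) Slots.* Let $R=3n$. Take a Hadamard matrix with rows $H_1,\dots,H_B$, where $B\asymp\sqrt n$ is a power of 2 and $B^2/4\ge2R+1$. A *slot* is a piece $(H_x,vH_y)$ of weight $w_1\asymp n^{0.4}$.

Identify the unit vectors of $\mathbb R^{2R+1}$ with distinct cells $(x,y)$ in the quadrant $x,y\le B/2$. A slot in such a cell *holds* $v$ times that unit vector. To hold zero, it uses a cell outside the quadrant and an independent uniform $v$.

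Suppose each cell of the quadrant is used with probability $q_{xy}\le2/B^2$. Give probability $q_{xy}$ to $(x+B/2,y+B/2)$, and $2/B^2-q_{xy}$ to each of $(x+B/2,y)$ and $(x,y+B/2)$. Both coordinates of the cell are then uniform. By orthogonality of the rows, a slot holding $\mathbf u$ contributes

$$2w_1^2B+\Lambda\langle\mathbf u,\mathbb E\mathbf u'\rangle,\qquad\Lambda=2w_1^2B^2\asymp n^{1.8}.$$

*3) Fine part.* Name the unit vectors $\mathbf a_0,\dots,\mathbf a_R,\mathbf z_0,\dots,\mathbf z_{R-1}$, and put $\mathbf z_R=0$. For a binary fraction $\xi=\sum_{r=1}^R\xi_r2^{-r}$, define

$$g=\sum_{r\le R}2^{-r}\mathbf a_r+\sum_{r<R}(\xi\bmod2^{-r})\,\mathbf z_r.$$

Then $1\le\|g\|_2\le\|g\|_1\le4$, and $g$ is orthogonal to the $2R$ *relations*

$$\mathbf a_r-2\mathbf a_{r+1},\qquad \mathbf z_r-\mathbf z_{r+1}-\xi_{r+1}\mathbf a_{r+1}\qquad(0\le r<R).$$

By telescoping, for each unit vector $\mathbf u$ the difference $\mathbf u-\langle g,\mathbf u\rangle\mathbf a_0$ is a combination of relations with coefficients in $[-1,1]$. Hence

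$$\frac g{\|g\|_2^2}=\mathbf a_0+\sum_{\mathbf r}c_{\mathbf r}\mathbf r,\qquad|c_{\mathbf r}|\le4,$$

where $\mathbf r$ runs over the relations.

Use three slots and one piece $(1,v)$ of weight $w_2\asymp n^{0.39}$. Define $p\asymp n^{-1.02}$ by

$$4w_2^2(1-2p)=\frac{\Lambda p}{3\|g\|_2^2}.\tag{16}$$

Draw from the following mixture:

- With probability $p$, set $v=-1$ and let the slots hold $\mathbf a_0,0,0$.
- With probability $p|c_{\mathbf r}|$ for each relation, set $v=1$ and let the slots hold the at most three signed unit vectors making up $\operatorname{sign}(c_{\mathbf r})\mathbf r$, padded with zeros.
- Otherwise, set $v=1$ and let all slots hold zero.

In each case, assign the contents to the slots in uniformly random order. This is feasible, since $p(1+8R)=o(1)$ and each unit vector is used with probability $O(p)=o(B^{-2})$.

Each slot has mean content $pg/(3\|g\|_2^2)$. The total contribution is therefore

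$$6w_1^2B+2w_2^2\big(1+v(1-2p)\big)+\frac{\Lambda p}{3\|g\|_2^2}\mathbf 1_{\{v=-1\}}.$$

By (16), this is constant on the support and equals

$$6w_1^2B+2w_2^2+\frac{2w_2^2}{1+24w_2^2\|g\|_2^2/\Lambda}.\tag{17}$$

As $\xi$ runs from 0 to $1-2^{-R}$, the quantity $\|g\|_2^2$ increases overall by more than $1/2$. No single step increases it by more than $4\cdot2^{-R}$. Its values are thus $O(8^{-n})$-dense in an interval of length $1/2$.

The derivative of (17) with respect to $\|g\|_2^2$ has magnitude of order $w_2^4/\Lambda\asymp n^{-0.24}$. So the values of (17) are $O(8^{-n})$-dense in an interval longer than the coarse step. The total length is $O(n^{0.9})$, which also gives $\Gamma_0=O(n^{1.8})$.

**Proof of Lemma 6.**

A main type consists of a sample from $\pi_{d_i}$ followed by an independent sample from Lemma 5. If $\lambda>1/3$, multiply the first part by an independent uniform sign. The mean overlap between main neurons is then $c_1=nm^2/Q$ if $\lambda\le1/3$, and $c_1=0$ otherwise.

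Define $c_2$ by $3c_2+(1-3\lambda)c_1=\lambda$. Equivalently,

$$(1+6c_1+9c_2)\mu^2=1+2c_1-3c_2.\tag{18}$$

Consider

$$\Phi(m)=Q^2c_2-n^2m^4-\Gamma=-\tfrac13Q^2G_+(nm^2/Q)-\Gamma.$$

Across the admissible range, $\Phi$ passes from a positive value of order $n^2$ to a negative one, in steps of size $O(n)$. Fix $m$ with $\Phi(m)=\Gamma_0+n^{1.1}/2+O(n)$.

For any $\zeta=O(n^{-3})$, we may now use $\gamma=\Phi(m)+Q^2\zeta$ in Lemma 5. Let the integers $d_j$ be independent, and put $\kappa'=\kappa/Q^2$. Given $d_i$ and $t_i$, for main $j\ne i$,

$$\mathbb Ec_{ij}^2=c_2+\zeta+\kappa'd_i\,\mathbb Ed_j+O(8^{-n}).$$

By (18), $16\,\mathbb E[x_ix_ja_{ij}^2-a_{ij}b_{ij}]$ equals

$$(1+6c_1+9c_2)(x_ix_j-\mu^2)+3(1+3x_ix_j)(\zeta+\kappa'd_i\,\mathbb Ed_j)+O(8^{-n}).$$

Here $\zeta+\kappa'd_i\,\mathbb Ed_j=O(n^{-3})$, and

$$1+3x_ix_j=\frac{(1+3\mu x_i)(1+3\mu x_j)}{1+3\mu^2}+O(\omega^2).$$

Both $n^{-3}\omega^2$ and $8^{-n}$ are $o(1/K)$. For a helper $j$, we have $\mathbb Ec_{ij}=0$ and $\mathbb Ec_{ij}^2=1/(Q-1)$, whatever the value of $t_i$.

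Let $p_j$ be the probability weights on main neurons proportional to $x_j(1+3\mu x_j)$. Including a term $j=i$ costs $O(1)$. The left side of (8) therefore has the form

$$NC_i\Big(\zeta+\kappa'd_i\sum_jp_j\,\mathbb Ed_j-L_i\Big)+o(N/K).\tag{19}$$

Here $C_i\asymp1$ and $L_i=L+O(\omega)$, where the common term $L=O(n^{-3})$ comes from the helpers. These numbers depend neither on $\zeta$ nor on the integers $d_j$.

Set

$$\Delta=\frac1{nK},\qquad\zeta=\sum_jp_jL_j-\frac{\Delta^2}{\kappa'}.$$

Since $\Delta^2/\kappa'=O(n^6/K)=O(\omega)$, we have $\zeta=O(n^{-3})$ and $L_i-\zeta=O(\omega)$.

Let $d_i$ be an unbiased random rounding of $(L_i-\zeta)/\Delta$ to an adjacent integer. Then $|d_i|=O(n^{3/2}\sqrt K)<P$, and $\kappa'\sum_jp_j\,\mathbb Ed_j=\Delta$. The bracket in (19) is thus $\zeta+\Delta d_i-L_i$, whose absolute value is at most $\Delta=o(1/K)$.

**Proof of Lemma 7.**

Fix $Z=\tilde O(\sqrt M)$ with $Z\ge\sqrt M\ln N$ and $Z\ge\max_k|z_k|$. Starting from $S_0=\{-1,1\}^M$, we reveal the $v^k$ in turn and construct nested sets $S_k$ with

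$$|S_k|\ge e^{-\tilde O(1)}|S_{k-1}|,$$

on which $\langle\sigma,v^l\rangle$ is constant for each $l\le k$. Let $\Sigma_k=\sum_{l\le k}(\langle\sigma,v^l\rangle-z_l)$ on $S_k$. We maintain $|\Sigma_k|\le3Z\ln N$, and stop if either requirement fails.

At step $k$, let $h$ be the support size of $v^k$. Choose an integer $z\equiv h\pmod 2$ with $z\le z_k-\Sigma_{k-1}\le z+2$. Let $\varphi$ be the fraction of $S_{k-1}$ on which $\langle\sigma,v^k\rangle\in\{z,z+2\}$. Since $z=\tilde O(\sqrt h)$, Stirling's formula gives

$$\mathbb E\varphi=\big(1+\tilde O(h^{-1/2})\big)\sqrt{\frac8{\pi h}}\;e^{-z^2/(2h)}=e^{-\tilde O(1)}.$$

Draw $\sigma,\sigma'$ independently from $S_{k-1}$, which has density at least $e^{-\tilde O(K)}$. Their number of agreements on the support differs from $h/2$ by more than $hN^{-\varepsilon/4}$ with probability at most

$$2\exp\big(-2hN^{-\varepsilon/2}+\tilde O(K)\big).$$

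This is smaller than $N^{-1}(\mathbb E\varphi)^2$.

For any other pair, the two inner products are $U+W$ and $U-W$, where $U$ and $W$ are independent sums over the agreements and disagreements. Both lie in $\{z,z+2\}$ at exactly two values of $(U,W)$. Depending on parity, these are $(z,0)$ and $(z+2,0)$, or $(z+1,\pm1)$. Stirling's formula gives total probability

$$\big(1+\tilde O(N^{-\varepsilon/4})\big)\frac8{\pi h}\,e^{-z^2/h}.$$

By Chebyshev's inequality, $\varphi\ge\mathbb E\varphi/2$ with conditional probability $1-\tilde O(N^{-\varepsilon/4})$. Call this a *success*, and keep the more frequent of the two values. Then $|\Sigma_k|\le2$.

After a failure, keep the most frequent value in $[-Z,Z]$. By Hoeffding's and Markov's inequalities, at least half of $S_{k-1}$ has a value in this interval, except with probability at most $4e^{-(\ln N)^2/2}$. So the set shrinks by a factor of at most $2(M+1)$, and $|\Sigma_k|\le|\Sigma_{k-1}|+2Z$.

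With probability $1-\tilde O(N^{-\varepsilon/8})$, this last exception never occurs, there are at most $KN^{-\varepsilon/8}$ failures, and no $\lfloor\ln N\rfloor$ consecutive steps fail. The construction then never stops. Whenever step $k$ and its predecessor (if any) succeed, $|\Sigma_k-\Sigma_{k-1}|\le4$. Any $\sigma\in S_K$ has both required properties.
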